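\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}
\allowdisplaybreaks
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ns}[1]{\|#1\|^2}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hx}{\widehat{x}}
\newcommand{\hD}{\widehat{\Delta}}
\newcommand{\hT}{\widehat{T}}
\newcommand{\hV}{\widehat{V}}
\newcommand{\mlo}{\underline{m}}
\newcommand{\mhi}{\overline{m}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\relay}{\textsf{RelaySARAH}}
\newcommand{\ladder}{\textsf{LadderSARAH}}
\newcommand{\topic}[1]{\medskip\noindent\textbf{#1:}}

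\begin{document}
\title{\bf\Large Beyond ZeroSARAH: Optimal and Adaptive Nonconvex\\ Finite-Sum Optimization at Every Budget}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the complexity of finding an $\epsilon$-stationary point of an average of $n$ $L$-smooth nonconvex functions, in all the parameters that govern ZeroSARAH \citep{zerosarah}. Let $\Delta$ bound the initial gap, $\hD\in[\Delta,\infty]$ the average initial gap of the components, and $\sigma^2\le 2L\hD$ the gradient variance at the initial point only. For $\epsilon^2\lesssim L\Delta$, the minimax number of component gradients is
\[
\Theta\bigg(\min\Big\{n,\frac{\sigma^2}{\epsilon^2}\Big\}+\frac{L\Delta}{\epsilon^2}\min\Big\{\sqrt n,\ \frac{\sqrt{L\hD}}{\epsilon},\ \frac{L\Delta}{\epsilon^2}\Big\}\bigg).
\]
The lower bound holds for all randomized algorithms, and two new methods attain it. \relay{} is a single-loop method that needs no periodic full gradients and stores $O(1)$ vectors, where ZeroSARAH stores $n$. \ladder{} is given only $L$, $n$ and a budget. It is optimal for all values of $\Delta,\hD,\sigma$ simultaneously, with no logarithmic loss. Neither result assumes a uniform variance bound.
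\end{abstract}

\section{Introduction}

Training a model on $n$ examples usually leads to a finite-sum problem
\begin{equation}\label{eq:prob}
\min_{x\in\R^d}\Big\{f(x):=\frac1n\sum_{i=1}^nf_i(x)\Big\},
\end{equation}
whose components are $L$-smooth but need not be convex. The goal is a point with small gradient, and the cost is the number of component gradients evaluated.

Methods based on the SARAH estimator \citep{sarah}, such as SPIDER \citep{spider} and PAGE \citep{page}, have cost $O(n+\sqrt nL\Delta_0/\epsilon^2)$, where $\Delta_0$ is the initial gap. \citet{peng} recently proved that this is optimal when only $n$, $L$ and $\Delta_0$ are restricted. These methods begin with a full gradient, so they guarantee nothing until all the data have been read.

\citet{zerosarah} removed the full gradients. Their main theorem gives ZeroSARAH the cost $O(\sqrt n(L\Delta_0+G_0)/\epsilon^2)$. Here $G_0=\frac1n\sum_i\ns{\nabla f_i(x^0)}\le2L\hD_0$, and $\hD_0$ is the average initial gap of the components. This cost can be far below $n$. ZeroSARAH stores a table of $n$ gradients, as does the later SLEDGE \citep{sledge}, which has a similar guarantee and can also exploit similarity of the Hessians. Shuffling methods avoid the table \citep{bt,medyakov}, but the nonconvex bound of \citet{medyakov} is linear in $n$.

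Bounds independent of $n$ come from stochastic optimization with unbounded variance. Smoothness bounds the variance by the squared distance from $x^0$. In that model \citet{fazla} obtain the rate $\epsilon^{-4}$, with a matching lower bound for mean-square smooth oracles that draw fresh samples. Smoothness also bounds the variance by the function value \citep{khaled}, and \citet[Table 70]{longtails} report an extension of the $\epsilon^{-3}$ rate to that model.

Three questions remain. First, what is the true complexity of \eqref{eq:prob} in the parameters of ZeroSARAH? The lower bound of \citet{peng} does not restrict $G_0$ or $\hD_0$, and those of \citet{arjevani} and \citet{fazla} do not cover individually smooth components that can be revisited. Second, can it be attained with neither periodic full gradients nor a table? Third, can it be attained knowing only $L$ and $n$, as ZeroSARAH does? Adaptive methods \citep{jiang24,jiang26} reach the rate $\epsilon^{-3}$ even without $L$, but they assume uniformly bounded variance to do so.

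\begin{table}[t]
\centering\footnotesize
\caption{Cost of an $\epsilon$-approximate solution under Assumption~\ref{asp}. Here $T=L\Delta/\epsilon^2\ge1$, and $\cN$ is the expression in the abstract. The last column lists the knowledge used besides $L$, $n$ and the length of the run.}
\label{tab}\vspace{2mm}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|c|c|c|c|}
\hline
\bf Algorithm&\bf Complexity&\bf Full gradients&\bf Vectors&\bf Needs\\\hline
SPIDER, PAGE&$O(n+\sqrt nT)$&periodic&$O(1)$&none (PAGE)\\\hline
ZeroSARAH, their Cor.~2&$O(\sqrt n(T+G_0/\epsilon^2))$&never&$n$&none\\\hline
ZeroSARAH, their Cor.~5&$O(\sqrt nT+\min\{n,\sqrt{nG_0}/\epsilon\})$&once if $G_0\ge n\epsilon^2$&$n$&$\epsilon,G_0$\\\hline
\citet{medyakov}&$O(nT)$&never&$O(1)$&none\\\hline\hline
\relay{}, Cor.~\ref{cor:1}&$O(\sqrt n(T+\sigma^2/\epsilon^2))$&never&$O(1)$&none\\\hline
\relay{}, Cor.~\ref{cor:2}&$O(\cN)$&once if $\sigma^2\gtrsim n\epsilon^2$&$O(1)$&$\epsilon,\Delta,\hD,\sigma$\\\hline
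\ladder{}, Cor.~\ref{cor:3}&$O(\cN)$&only if $\cN\gtrsim n$&$O(\log\cN)$&none\\\hline
Any method, Thm.~\ref{thm:lower}&$\Omega(\cN)$&allowed&any&anything\\\hline
\end{tabular}
\end{table}

\section{Our Contributions}

We settle the first question and answer the other two affirmatively; see Table~\ref{tab}.

$\bullet$ \relay{} (Theorem~\ref{thm:relay}) attains the complexity $\cN$ stated in the abstract. It stores $O(1)$ vectors and can run with five component gradients per iteration. Up to constants, $\cN$ is never larger than any of the ZeroSARAH complexities, and it stays bounded as $n\to\infty$.

$\bullet$ \ladder{} (Theorem~\ref{thm:ladder}) attains $\cN$ up to a universal constant without knowing $\epsilon$, $\Delta$, $\hD$ or $\sigma$. It recovers the optimal dependence on each of these parameters.

$\bullet$ Every randomized algorithm needs $\Omega(\cN)$ queries (Theorem~\ref{thm:lower}), even if it knows all the parameters, sees function values and chooses components adaptively.

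As described above, each of the three rates inside $\cN$ has a precedent as an upper bound for a separately tuned method. To our knowledge, the matching lower bound, the adaptive guarantee, and the optimal rate without periodic full gradients or a table are new.

\section{Preliminaries}

\topic{Notation}
Norms are Euclidean, $[n]=\{1,\dots,n\}$, and $O,\Omega,\lesssim$ hide only universal constants. Put $\widehat f^*=\frac1n\sum_i\inf f_i$ and
\[
\Delta_0=f(x^0)-\inf f<\infty,\qquad \hD_0=f(x^0)-\widehat f^*,\qquad \sigma_0^2=\frac1n\sum_{i=1}^n\ns{\nabla f_i(x^0)-\nabla f(x^0)}.
\]
We allow $\hD_0=\infty$, with $0\cdot\infty=0$. For nonnegative losses, $\hD_0\le f(x^0)$.

\begin{definition}
A random point $\hx$ is an $\epsilon$-approximate solution if $\E\ns{\nabla f(\hx)}\le\epsilon^2$.
\end{definition}

\begin{assumption}\label{asp}
For all $i\in[n]$ and $x,y\in\R^d$, $\|\nabla f_i(x)-\nabla f_i(y)\|\le L\|x-y\|$.
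\end{assumption}

An $L$-smooth function $h$ satisfies $\ns{\nabla h}\le2L(h-\inf h)$. Hence
\begin{equation}\label{eq:self}
\frac1n\sum_{i=1}^n\ns{\nabla f_i(x)}\le2L\big(f(x)-\widehat f^*\big).
\end{equation}
In particular $\sigma_0^2\le G_0\le2L\hD_0$. Also $\Delta_0\le\hD_0$.

Let $\mathcal P(n,L,\Delta,\hD,\sigma)$ be the class of problems, in any dimension, that satisfy Assumption~\ref{asp} and have $\Delta_0\le\Delta$, $\hD_0\le\hD$ and $\sigma_0\le\sigma$. Without loss of generality, we always take $\Delta\le\hD$ and $\sigma^2\le2L\hD$. Define
\[
T=\frac{L\Delta}{\epsilon^2},\qquad \hT=\frac{L\hD}{\epsilon^2},\qquad
\cN=\min\Big\{n,\frac{\sigma^2}{\epsilon^2}\Big\}+T\min\Big\{\sqrt n,\sqrt{\hT},T\Big\}.
\]

\section{\relay{} Algorithm and Its Convergence Results}

\subsection{\relay{} algorithm}

\begin{algorithm}[ht]
\caption{\relay}\label{alg:relay}
\begin{algorithmic}[1]
\REQUIRE $x^0$, stepsize $\eta$, pass length $m\in[n]$, batch sizes $b_0,b\in[n]$, iteration count $K$
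\STATE $v^0=$ the average of $\nabla f_i(x^0)$ over a uniform $b_0$-subset of $[n]$;\quad $w=0$;\quad $P=\emptyset$
\FOR{$k=0,\dots,K-1$}
\STATE $x^{k+1}=x^k-\eta v^k$; write $d_i$ for $\nabla f_i(x^{k+1})-\nabla f_i(x^k)$
\STATE $v^{k+1}=v^k+\frac1b\sum_{i\in I}d_i$, where $I$ is $b$ independent uniform draws from $[n]$
\STATE If $P\ne\emptyset$: $w\leftarrow w+\frac{|P|}b\sum_{i\in I'}d_i$, where $I'$ is $b$ independent uniform draws from $P$
\STATE Draw a uniform subset $B$ of $[n]\setminus P$ of size $\min\{b,m-|P|\}$
\STATE $w\leftarrow w+\sum_{i\in B}\nabla f_i(x^{k+1})$;\quad $P\leftarrow P\cup B$
\STATE If $|P|=m$: $v^{k+1}\leftarrow w/m$;\quad $w\leftarrow0$;\quad $P\leftarrow\emptyset$
\ENDFOR
\STATE Output $\hx$ uniformly from $x^0,\dots,x^{K-1}$
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:relay} differs from ZeroSARAH in two ways.

$\bullet$ A single vector $w$ replaces the table. While $v^k$ drives the iterates, $w$ tracks the sum of the current gradients of the components in $P$. It takes over when its pass is complete. Until then it does not influence the iterates, which keeps the analysis short.

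$\bullet$ A pass may cover only $m<n$ components, whose indices are then stored. For $m=n$ any fixed order works, and $P$ is just a counter.

Accumulating the next estimator during a pass is an idea of \citet{bt} and \citet{medyakov}. Moving old gradients to the current point by SARAH corrections is used, with a table, by \citet{sledge}. \relay{} combines the two.

\subsection{Convergence results for \relay}

Let $\delta_m=\frac{n-m}{m(n-1)}\le\frac1m$ for $m<n$, and let $\delta_n=0$.

\begin{theorem}\label{thm:relay}
Let Assumption~\ref{asp} hold. Put $\ell=\lceil m/b\rceil$ and $\lambda=\min\{1,\ell/K\}$. If
\[
\eta\le\frac1{L(1+\sqrt{2\ell/b})}\qquad\text{and}\qquad 2\eta LK(1-\lambda)\delta_m\le1,
\]
then Algorithm~\ref{alg:relay} uses at most $b_0+5bK$ component gradients, and
\begin{equation}\label{eq:relay}
\E\ns{\nabla f(\hx)}\le\frac{2\Delta_0}{\eta K}+2\lambda\delta_{b_0}\sigma_0^2+4(1-\lambda)\delta_mL\hD_0.
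\end{equation}
\end{theorem}

Our first setting recovers the ZeroSARAH guarantee without its table.

\begin{corollary}\label{cor:1}
Take $m=n$, $b_0=\lceil\sqrt n\rceil$, any $b\le\sqrt n$, and $\eta=b/(3L\sqrt n)$. Then for every $K$,
\[
\E\ns{\nabla f(\hx)}\le\frac{\sqrt n\,(6L\Delta_0+4\sigma_0^2)}{bK}.
\]
\end{corollary}

The second setting is optimal.

\begin{corollary}\label{cor:2}
Let $T\ge1$. Take $m=\min\{n,\lceil14\hT\rceil,\lceil324T^2\rceil\}$, any $b\le\sqrt m$, and
\[
\eta=\frac b{3L\sqrt m},\qquad K=\Big\lceil\frac{18T\sqrt m}b\Big\rceil,\qquad b_0=\min\Big\{n,1+\Big\lfloor\frac{6\sigma^2}{\epsilon^2}\Big\rfloor\Big\}.
\]
On every problem in $\mathcal P(n,L,\Delta,\hD,\sigma)$, Algorithm~\ref{alg:relay} returns an $\epsilon$-approximate solution using at most $b_0+95T\sqrt m=O(\cN)$ component gradients.
\end{corollary}

\topic{Remark}
The best bound of \citet[Corollary 5]{zerosarah} is $O(\sqrt nT+\min\{n,\sqrt{nG_0}/\epsilon\})$. Corollary~\ref{cor:2} improves both terms, since $\min\{n,a\}\le\sqrt{na}$. Its initial batch is the whole data set only when $\sigma^2\gtrsim n\epsilon^2$, and then every method needs $\Omega(n)$ queries by Theorem~\ref{thm:lower}.

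\section{\ladder{} Algorithm and Its Convergence Results}

For a budget $N$, the best pass length is about $\min\{n,N,(N\hD_0/\Delta_0)^{2/3}\}$. It depends on a ratio that is rarely known. Splitting the budget over a grid of lengths would lose a logarithm. We instead extract a candidate for every length from one trajectory.

\subsection{\ladder{} algorithm}

Let $N$ be a power of $64$. Let $\mhi$ be the least power of $4$ that is at least $\min\{n,N\}$, and let $\mlo=\min\{N^{2/3},\mhi\}$. The set $\cM$ of \emph{levels} consists of the powers of $4$ in $[\mlo,\mhi]$.

Write $\chi_m=\one\{m<n\}$. An \emph{$m$-batch} consists of $m$ independent uniform indices if $m<n$, and is all of $[n]$ otherwise. Given an estimate $g^0$ of $\nabla f(x^0)$, the routine $\mathrm{Est}(x,m)$ draws two fresh independent $m$-batches $I,I'$ and returns
\[
g=g^0+\frac1{|I|}\sum_{i\in I}\big(\nabla f_i(x)-\nabla f_i(x^0)\big),\qquad
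\hV=\frac1{|I'|}\sum_{i\in I'}\ns{\nabla f_i(x)-\nabla f_i(x^0)}.
\]

\begin{algorithm}[ht]
\caption{\ladder}\label{alg:ladder}
\begin{algorithmic}[1]
\REQUIRE $x^0$, $L$, budget $N$; constants $c=1/32$ and $\kappa=256$
\STATE $g^0=$ the average of $\nabla f_i(x^0)$ over an $N$-batch;\quad $z_0=x^0$;\quad $m_0=\mlo$
\FOR{epochs $s=0,1,\dots$, as long as $\sum_{r<s}m_r<N$}
\STATE $\eta_s=c/(L\sqrt{m_s})$;\quad $x_{s,0}=z_s$;\quad $(v_{s,0},\hV_s)=\mathrm{Est}(z_s,m_s)$
\FOR{$t=0,\dots,m_s-1$}
\STATE $x_{s,t+1}=x_{s,t}-\eta_sv_{s,t}$
\STATE $v_{s,t+1}=v_{s,t}+\nabla f_i(x_{s,t+1})-\nabla f_i(x_{s,t})$ for a fresh uniform $i$
\ENDFOR
\STATE $z_{s+1}=x_{s,m_s}$;\quad $A_s=\sum_{t<m_s}\ns{v_{s,t}}$;\quad the epoch \emph{stalls} if $A_s\le\kappa\hV_s$
\STATE $m_{s+1}=4^{\chi_{m_s}}m_s$ if it stalls, and $m_{s+1}=\max\{m_s/4,\mlo\}$ otherwise
\ENDFOR
\FOR{$m\in\cM$}
\STATE Give each iterate $x_{s,t}$ with $t<m_s$ the weight
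$\omega_s=\begin{cases}\sqrt{m/m_s}&\text{if }m_s\le m,\\ \one\{s\text{ stalls}\}&\text{if }m_s>m\end{cases}$
\STATE Draw $U$ uniformly from $[0,N/5)$; let $y_m$ be the first iterate at which the cumulative weight exceeds $U$
\STATE $(g_{(m)},\hV_{(m)})=\mathrm{Est}(y_m,\sqrt{mN})$;\quad $p_m=\ns{g_{(m)}}+\chi_m\hV_{(m)}/m$
\ENDFOR
\STATE Output as $\hx$ the candidate $y_m$ with the least score $p_m$
\end{algorithmic}
\end{algorithm}

Lemma~\ref{lem:cand} shows that every $y_m$ exists. If the variables $U$ are drawn first, the candidates can be recorded during the run, using $O(\log N)$ vectors.

The control variate is that of SVRG \citep{svrg}. Choosing the batch size by comparing noise with gradient norms follows \citet{byrd}, \citet{de} and \citet{ji}. Validating candidates on fresh samples follows \citet{gl}. Three further points give the optimal bound.

$\bullet$ The level can fall as well as rise. Each fall is charged to an earlier rise, so every candidate can use a constant fraction of the budget.

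$\bullet$ At levels of at least $N^{2/3}$, the damage from underestimating the noise is absorbed by the descent of $f$. This step uses the smoothness of each component.

$\bullet$ With validation sizes $\sqrt{mN}$, both the validation costs and the selection errors form geometric series.

\subsection{Convergence results for \ladder}

\begin{theorem}\label{thm:ladder}
Under Assumption~\ref{asp}, Algorithm~\ref{alg:ladder} uses at most $21N$ component gradients, and
\[
\E\ns{\nabla f(\hx)}\lesssim\one\{N<n\}\frac{\sigma_0^2}N+\min\bigg\{\frac{\sqrt nL\Delta_0}N,\ \frac{L\Delta_0^{2/3}\hD_0^{1/3}}{N^{2/3}},\ \frac{L\Delta_0}{\sqrt N}\bigg\}.
\]
\end{theorem}

\begin{corollary}\label{cor:3}
There is a universal $C$ such that Algorithm~\ref{alg:ladder} returns an $\epsilon$-approximate solution on every problem in $\mathcal P(n,L,\Delta,\hD,\sigma)$ whenever $N\ge C\cN$.
\end{corollary}

\topic{Remark}
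Running $N=1,64,64^2,\dots$ in turn and keeping the latest output gives an anytime method with the same rate. For $N<n$, every batch has fewer than $n$ indices. For $N\ge n$, \ladder{} does compute full gradients.

\section{Lower Bound}

An algorithm may query any pair $(i,x)$ and receives $f_i(x)$ and $\nabla f_i(x)$. Its queries and its output are arbitrary measurable functions of a random seed and the earlier replies.

\begin{theorem}\label{thm:lower}
There are universal constants $c_0,C_0>0$ such that the following holds whenever $T\ge C_0$. If an algorithm makes at most $Q$ queries and returns an $\epsilon$-approximate solution on every problem in $\mathcal P(n,L,\Delta,\hD,\sigma)$, then $Q\ge c_0\cN$.
\end{theorem}

\topic{Remark}
We build on the dense weak hiding of \citet{peng}: a gated chain in which each hidden direction is spread weakly over all components. The radial map and the quadratic term in our construction come from \citet{carmon}. The new requirement is that the infimum of each component be close to that of $f$, however long the chain is. We meet it by weighting the perturbations of the links with coefficients whose sum is at most one, and by bounding the resulting Hessian independently of the chain length. \citet{arjevani} also concentrate noise at the front of a chain, at the level of gradient oracles.

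\section{Conclusion}

The minimax complexity of \eqref{eq:prob} in the parameters of ZeroSARAH is $\Theta(\cN)$. It can be attained without periodic full gradients or a table, and it can be attained knowing only $L$ and $n$. We obtain these two properties with different algorithms, and have not combined them for budgets above $n$. The lower bound needs high dimension, and we do not treat the client-sampling model of D-ZeroSARAH.

\appendix

\section{Missing Proofs for \relay}

\subsection{Proof of Theorem~\ref{thm:relay}}

Both upper bounds start from a standard inequality.

\begin{lemma}[\citealp{page}]\label{lem:descent}
If $f$ is $L$-smooth, then for all $x,v$ and $\eta>0$,
\[
f(x-\eta v)\le f(x)-\frac\eta2\ns{\nabla f(x)}-\frac\eta2(1-L\eta)\ns v+\frac\eta2\ns{v-\nabla f(x)}.
\]
\end{lemma}

Write $e^k=v^k-\nabla f(x^k)$, so that $\E\ns{e^0}=\delta_{b_0}\sigma_0^2$. Each pass lasts $\ell$ iterations. The next lemma bounds the error when a pass ends.

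\begin{lemma}\label{lem:handover}
If $k$ is a positive multiple of $\ell$, then
\[
\E\ns{e^k}\le2\delta_mL\,\E[f(x^k)-\widehat f^*]+\frac{L^2\eta^2}b\sum_{t=k-\ell}^{k-1}\E\ns{v^t}.
\]
\end{lemma}
\begin{proof}
The points $x^{k-\ell},\dots,x^k$ are determined by the earlier passes and by the batches $I$. They are therefore independent of the draws $B$ and $I'$ of this pass. Condition on these points and on all the sets $B$.

Consider the difference between $w$ and $\sum_{i\in P}\nabla f_i$ at the current point. It starts at zero, and in iteration $t$ it changes by
\[
\frac{|P|}b\sum_{i\in I'}d_i-\sum_{i\in P}d_i,
\]
or by zero if $P=\emptyset$. These changes are independent and centered, with second moments at most $m^2L^2\eta^2\ns{v^t}/b$. Thus the final $w/m$ has conditional mean $\frac1m\sum_{i\in P}\nabla f_i(x^k)$ and conditional variance at most $\frac{L^2\eta^2}b\sum_t\ns{v^t}$.

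The final $P$ is a uniform $m$-subset independent of $x^k$. So the conditional mean has mean squared error $\delta_m$ times the variance of the component gradients at $x^k$. Now apply \eqref{eq:self}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:relay}]
The cost can be read from the algorithm. Let $H=\max_{0\le k\le K}\E f(x^k)-\widehat f^*$.

If $k+1$ is not a multiple of $\ell$, then $e^{k+1}-e^k$ is conditionally centered, and so $\E\ns{e^{k+1}}\le\E\ns{e^k}+\frac{L^2\eta^2}b\E\ns{v^k}$. Unroll this to the start of the pass and apply Lemma~\ref{lem:handover}. Each $\ns{v^t}$ then enters the bounds for at most $2\ell$ indices $k$, all larger than $t$. Exactly $\lambda K$ indices $k<K$ lie in the first pass. Hence, for $K'\le K$,
\[
\sum_{k<K'}\E\ns{e^k}\le K\big(\lambda\delta_{b_0}\sigma_0^2+2(1-\lambda)\delta_mLH\big)+\frac{2\ell L^2\eta^2}b\sum_{t<K'}\E\ns{v^t}.
\]
The first condition on $\eta$ gives $L\eta+2\ell L^2\eta^2/b\le1$. Summing Lemma~\ref{lem:descent} therefore yields
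\begin{equation}\label{eq:sum}
\E f(x^{K'})+\frac\eta2\sum_{k<K'}\E\ns{\nabla f(x^k)}\le f(x^0)+\frac{\eta K}2\big(\lambda\delta_{b_0}\sigma_0^2+2(1-\lambda)\delta_mLH\big).
\end{equation}
If $(1-\lambda)\delta_m=0$, taking $K'=K$ finishes the proof. Otherwise we may assume $\hD_0<\infty$. Maximize \eqref{eq:sum} over $K'$ and use the second condition on $\eta$ to get
\[
H\le\hD_0+\frac{\eta K}2\lambda\delta_{b_0}\sigma_0^2+\frac H2.
\]
Using that condition once more,
\[
2(1-\lambda)\delta_mLH\le4(1-\lambda)\delta_mL\hD_0+\lambda\delta_{b_0}\sigma_0^2.
\]
Substituting this into \eqref{eq:sum} with $K'=K$ gives \eqref{eq:relay}.
\end{proof}

\subsection{Proofs of Corollaries~\ref{cor:1} and~\ref{cor:2}}

For $b\le\sqrt m$ we have $\ell\le2m/b$ and $1+\sqrt{2\ell/b}\le3\sqrt m/b$. So the first condition on $\eta$ holds in both corollaries.

\begin{proof}[Proof of Corollary~\ref{cor:1}]
Use $\delta_m=0$, $\lambda\le2n/(bK)$ and $\delta_{b_0}\le1/\sqrt n$ in Theorem~\ref{thm:relay}.
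\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:2}]
The first two terms of \eqref{eq:relay} are each at most $\epsilon^2/3$. If $m=n$, then $\delta_m=0$. If $m=\lceil324T^2\rceil$, then $18T\sqrt m\le m$, so $K\le\ell$ and $\lambda=1$. In both cases the second condition on $\eta$ holds and the third term vanishes.

In the remaining case $m=\lceil14\hT\rceil$. Then $\eta LK\le6T+\frac13\le7\hT$ and $\delta_m\le1/(14\hT)$. The condition holds again, and the third term is at most $2\epsilon^2/7$. Finally, $5bK\le90T\sqrt m+5b\le95T\sqrt m$.
\end{proof}

\section{Missing Proofs for \ladder}

\subsection{Proof of Theorem~\ref{thm:ladder}}

Let $\zeta=g^0-\nabla f(x^0)$, so that $\E\ns\zeta=\chi_N\sigma_0^2/N$. Until the last step, all expectations are conditional on $g^0$.

Let $S$ be the number of epochs. Every executed epoch has its level in $\cM$: if $\mhi<n$, then $\mhi=N$, and an epoch at that level is the last. Hence $N\le\sum_{s<S}m_s\le2N$, and
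\[
\sum_{s<S}\eta_sm_s\le h:=\frac{2cN}{L\sqrt{\mlo}}.
\]
If $\mlo\ge n$, there is only one level, and $\chi_m=0$ there. Otherwise the definitions give
\begin{equation}\label{eq:h}
\mlo=N^{2/3}\quad\text{and}\quad Lh=2c\,\mlo\qquad(\text{when }\mlo<n).
\end{equation}
By Cauchy--Schwarz, every point $x$ visited in the first $\tau$ epochs satisfies
\begin{equation}\label{eq:radius}
\ns{x-x^0}\le h\sum_{s<\tau}\eta_sA_s.
\end{equation}

Define $V(x)=\frac1n\sum_i\ns{\nabla f_i(x)-\nabla f_i(x^0)}$ and
\[
V_s=V(z_s),\qquad W_s=\chi_{m_s}V_s,\qquad \Gamma_s=\sum_{t<m_s}\ns{\nabla f(x_{s,t})}.
\]
Young's inequality gives $V(y)\le\frac32V(x)+3L^2\ns{y-x}$. Also $\ns{x_{s,t}-z_s}\le\eta_s^2m_sA_s=c^2A_s/L^2$. These facts give the first bound below, and \eqref{eq:self} gives the second:
\begin{align}
V(x_{s,t})&\le\tfrac32V_s+3c^2A_s\qquad(0\le t\le m_s),\label{eq:Vmove}\\
V(x)&\le4L\big(f(x)-f(x^0)\big)+8L\hD_0.\label{eq:Vgap}
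\end{align}

\begin{lemma}\label{lem:est}
Let $(g,\hV)=\mathrm{Est}(x,m)$ and $e=g-\nabla f(x)-\zeta$. Then $e$ and $\hV$ are independent, $\E e=0$, $\E\hV=V(x)$, and
\[
\E\ns e\le\frac{\chi_mV(x)}m,\qquad \E\big(V(x)-2\hV\big)_+\le\frac{\chi_mL^2\ns{x-x^0}}m.
\]
\end{lemma}
\begin{proof}
Only the last claim needs an argument, and only when $m<n$ and $V:=V(x)>0$. The summands of $\hV$ lie in $[0,L^2\ns{x-x^0}]$ and have mean $V$. Thus $\E(\hV-V)^2\le L^2\ns{x-x^0}V/m$. Finally, $(V-2\hV)_+\le(V-\hV)^2/V$.
\end{proof}

Let $\cF_s$ be the history before epoch $s$. It determines $z_s$, $m_s$ and whether $s<S$. Write $\E_s$ for expectation given $\cF_s$, and let $e_{s,t}=v_{s,t}-\nabla f(x_{s,t})-\zeta$.

\begin{lemma}\label{lem:epoch}
In every executed epoch, $\E_se_{s,t}=0$, and
\begin{align}
\E_s\sum_{t<m_s}\ns{e_{s,t}}&\le W_s+c^2\E_sA_s,\label{eq:err}\\
\E_s[\one\{s\text{ stalls}\}A_s]&\le\kappa V_s,\qquad
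\E_s[\one\{s\text{ stalls}\}\Gamma_s]\le772V_s+3m_s\ns\zeta.\label{eq:stall}
\end{align}
\end{lemma}
\begin{proof}
The increments $e_{s,t+1}-e_{s,t}$ are martingale differences with conditional second moments at most $L^2\eta_s^2\ns{v_{s,t}}=c^2\ns{v_{s,t}}/m_s$. Together with Lemma~\ref{lem:est}, this gives $\E_se_{s,t}=0$ and \eqref{eq:err}. The first bound in \eqref{eq:stall} follows from $\E_s\hV_s=V_s$.

For the second bound, consider the stopped martingale
\[
\tilde e_t=e_{s,0}+\sum_{u<t}(e_{s,u+1}-e_{s,u})\,\one\Big\{\sum_{j\le u}\ns{v_{s,j}}\le\kappa\hV_s\Big\}.
\]
Each indicator is known before its increment is drawn. Therefore $\E_s\ns{\tilde e_t}\le(1+c^2\kappa)V_s/m_s$. If the epoch stalls, then $\tilde e_t=e_{s,t}$ for all $t$, so
\[
\Gamma_s\le3A_s+3\sum_{t<m_s}\ns{\tilde e_t}+3m_s\ns\zeta.
\]
It remains to note that $3(\kappa+1+c^2\kappa)\le772$.
\end{proof}

Call an integer random variable $0\le\tau\le S$ a \emph{stopping time} if $\{s<\tau\}\in\cF_s$ for every $s$. The next lemma shows that the level rule leaves no noise term in the descent inequality except $\zeta$.

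\begin{lemma}\label{lem:potential}
For every stopping time $\tau$,
\[
\E\Big[2\big(f(z_\tau)-f(x^0)\big)+\sum_{s<\tau}\eta_s\big(\Gamma_s+W_s+\tfrac12A_s\big)\Big]\le\ns\zeta\,\E\sum_{s<\tau}\eta_sm_s.
\]
\end{lemma}
\begin{proof}
Lemma~\ref{lem:descent}, $L\eta_s\le c$ and Lemma~\ref{lem:epoch} give
\begin{equation}\label{eq:fdrop}
2\E_s[f(z_{s+1})-f(z_s)]\le\eta_s\E_s\big[-\Gamma_s-(1-c-c^2)A_s+W_s+m_s\ns\zeta\big].
\end{equation}
Let $Z_s=(V_s-2\hV_s)_+$, and define $\eta_S$ by the same formula as the other stepsizes. We claim that
\begin{equation}\label{eq:Wdrop}
\eta_{s+1}W_{s+1}\le\eta_s\big(\tfrac34W_s+(6/\kappa+6c^2)A_s+3Z_s\big).
\end{equation}
There are three cases.
\begin{itemize}
\item If the epoch stalls and $m_s\ge n$, then $W_{s+1}=0$.
\item If it stalls and $m_s<n$, then $\eta_{s+1}=\eta_s/2$ and $W_s=V_s$, so \eqref{eq:Vmove} gives the claim.
\item If it does not stall, then $\eta_{s+1}\le2\eta_s$ and $V_s\le2\hV_s+Z_s\le2A_s/\kappa+Z_s$. Again \eqref{eq:Vmove} gives the claim.
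\end{itemize}

Put $\Psi_s=2f(z_s)+8\eta_sW_s$. Since $1-c-49c^2-48/\kappa=\frac{751}{1024}$, inequalities \eqref{eq:fdrop}, \eqref{eq:Wdrop} and Lemma~\ref{lem:est} give
\[
\E_s\Psi_{s+1}-\Psi_s\le\eta_s\E_s\Big[-\Gamma_s-W_s-\tfrac{751}{1024}A_s+m_s\ns\zeta+\frac{24\chi_{m_s}L^2\ns{z_s-x^0}}{m_s}\Big].
\]
Multiply by $\one\{s<\tau\}$, sum over $s$ and take expectations. We have $\Psi_0=2f(x^0)$ and $\Psi_\tau\ge2f(z_\tau)$.

The last term vanishes if $\mlo\ge n$. Otherwise use $\sum_{s<S}\eta_s/m_s\le h/\mlo^2$, \eqref{eq:radius} and \eqref{eq:h}. On every trajectory,
\[
\sum_{s<\tau}\frac{24\eta_sL^2\ns{z_s-x^0}}{m_s}\le\frac{24L^2h^2}{\mlo^2}\sum_{s<\tau}\eta_sA_s=\frac{96}{1024}\sum_{s<\tau}\eta_sA_s.
\]
The lemma follows because $751-96\ge512$.
\end{proof}

We next show that $y_m$ is as good as the output of a run with the fixed pass length $m$. Let $\phi_m(x)=\ns{\nabla f(x)}+\chi_mV(x)/m$.

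\begin{lemma}\label{lem:cand}
For every $m\in\cM$, the total weight is always at least $N/5$, and
\[
\E\phi_m(y_m)\lesssim\frac{\sqrt mL\Delta_0}N+\one\{m<\mhi\}\frac{L\hD_0}m+\ns\zeta.
\]
\end{lemma}
\begin{proof}
\emph{Total weight.} An epoch of weight zero moves the level from some $m'>\mlo$ down to $m'/4$. The level starts at $\mlo$, so there are at least as many moves from $m'/4$ up to $m'$. Each upward move is a stalled epoch with $m'/4$ iterates of nonzero weight. Hence at least one fifth of all iterates have nonzero weight. Every nonzero weight is at least one, so the total is at least $N/5$.

Let $\tau$ be the least $s$ with $\sum_{r<s}\omega_rm_r\ge N/5$. This is a stopping time, and the sampling rule gives
\begin{equation}\label{eq:sample}
\E\phi_m(y_m)\le\frac5N\,\E\sum_{s<\tau}\omega_s\sum_{t<m_s}\phi_m(x_{s,t}).
\end{equation}

\emph{Epochs with $m_s\le m$.} Put $\bar\eta=c/(L\sqrt m)$. These epochs have $\eta_s=\bar\eta\omega_s$, and all other epochs have $\eta_s\le\bar\eta/2$. One epoch has total weight at most $N$. Therefore
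\[
\sum_{s<\tau}\eta_sm_s\le\bar\eta(N/5+N)+\bar\eta N\le3\bar\eta N.
\]
For $m_s\le m$ we have $\chi_m\le\chi_{m_s}$, so \eqref{eq:Vmove} gives $\sum_t\phi_m(x_{s,t})\le\frac32(\Gamma_s+W_s+\frac12A_s)$. By Lemma~\ref{lem:potential}, these epochs contribute to \eqref{eq:sample} at most
\[
\frac{15}{2N}\Big(\frac{2\Delta_0}{\bar\eta}+3N\ns\zeta\Big)\lesssim\frac{\sqrt mL\Delta_0}N+\ns\zeta.
\]

\emph{Epochs with $m_s>m$.} These occur only if $m<\mhi$, and then \eqref{eq:h} applies. Since $m_s\ge4m$, inequalities \eqref{eq:Vmove} and \eqref{eq:stall} give
\begin{equation}\label{eq:high}
\E_s\Big[\omega_s\sum_{t<m_s}\phi_m(x_{s,t})\Big]\le m_s\Big(\frac{200V_s}m+3\ns\zeta\Big).
\end{equation}
For $0\le k<2N$, let $\tau_k$ be the least $s<S$ with $\sum_{r\le s}m_r>k$, and let $\tau_k=S$ if there is none. This is a stopping time because $m_s$ is $\cF_s$-measurable. Lemma~\ref{lem:potential} gives $\E f(z_{\tau_k})-f(x^0)\le h\ns\zeta/2$. Each $s<S$ equals $\tau_k$ for exactly $m_s$ values of $k$. By \eqref{eq:Vgap} and \eqref{eq:h},
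\[
\E\sum_{s<S}m_sV_s\le\sum_{k<2N}\E V(z_{\tau_k})\le2N\big(8L\hD_0+\mlo\ns\zeta\big).
\]
Together with \eqref{eq:high}, this bounds the contribution of these epochs by $O(L\hD_0/m+\ns\zeta)$.
\end{proof}

The final selection loses only a constant factor.

\begin{lemma}\label{lem:select}
For every $m\in\cM$,
$\;\E\ns{\nabla f(\hx)}\le33\,\E\phi_m(y_m)+36\ns\zeta+3L\Delta_0/N$.
\end{lemma}
\begin{proof}
Let $\E'$ denote expectation given all the candidates. For $j\in\cM$, put $B_j=\sqrt{jN}\ge j$ and $e_j=g_{(j)}-\nabla f(y_j)-\zeta$. Lemma~\ref{lem:est} gives
\begin{equation}\label{eq:score}
\E'\ns{e_m}\le\phi_m(y_m),\qquad \E'p_m\le2\phi_m(y_m)+2\ns\zeta.
\end{equation}
If $j\ge n$, then $e_j=0$. If a level $j<n$ is selected, then $\hV_{(j)}\le jp_j\le jp_m$. Consequently
\begin{equation}\label{eq:out}
\tfrac13\ns{\nabla f(\hx)}\le p_m+\ns\zeta+\ns{e_m}+\sum_{j\ne m,\ j<n}\ns{e_j}\,\one\{\hV_{(j)}\le jp_m\}.
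\end{equation}
For $j\ne m$, the error $e_j$ is conditionally independent of $(\hV_{(j)},p_m)$. On the indicated event, $V(y_j)\le2jp_m+(V(y_j)-2\hV_{(j)})_+$. By Lemma~\ref{lem:est}, the $j$th summand therefore has conditional mean at most
\[
\frac1{B_j}\E'\big[V(y_j)\one\{\hV_{(j)}\le jp_m\}\big]\le\frac{2j}{B_j}\E'p_m+\frac{L^2\ns{y_j-x^0}}{B_j^2}.
\]
We have $\sum_jj/B_j\le2$ and $\sum_jB_j^{-2}\le2/(\mlo N)$. By \eqref{eq:radius} and Lemma~\ref{lem:potential} with $\tau=S$,
\[
\E\ns{y_j-x^0}\le h(4\Delta_0+2h\ns\zeta).
\]
If the sum in \eqref{eq:out} is nonempty, then \eqref{eq:h} holds. Its expectation is therefore at most $4\E p_m+L\Delta_0/N+\ns\zeta$. Substitute this and \eqref{eq:score} into \eqref{eq:out}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ladder}]
Computing $g^0$ costs at most $N$ gradients. The epochs cost at most $6\sum_sm_s\le12N$, and validation costs at most $4\sum_jB_j\le8N$.

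Combine Lemmas~\ref{lem:cand} and~\ref{lem:select} and average over $g^0$:
\[
\E\ns{\nabla f(\hx)}\lesssim\frac{\chi_N\sigma_0^2}N+\min_{m\in\cM}\Big\{\frac{\sqrt mL\Delta_0}N+\one\{m<\mhi\}\frac{L\hD_0}m\Big\}.
\]
The choice $m=\mhi\le4\min\{n,N\}$ gives the first and third rates of the theorem.

For the second rate we may assume $0<\Delta_0\le\hD_0<\infty$. Put $m^\circ=(N\hD_0/\Delta_0)^{2/3}\ge\mlo$. Choose $m=\mhi$ if $m^\circ\ge\mhi$, and otherwise choose the level in $[m^\circ,4m^\circ)$. In both cases the expression in braces is at most
\[
\frac{3\sqrt{m^\circ}L\Delta_0}N=\frac{3L\Delta_0^{2/3}\hD_0^{1/3}}{N^{2/3}}.\qedhere
\]
\end{proof}

\subsection{Proof of Corollary~\ref{cor:3}}

\begin{proof}
Let $N\ge C\cN$ with $C\ge1$. Either $N\ge n$ or $\sigma^2/N\le\epsilon^2/C$. The minimum in Theorem~\ref{thm:ladder} is at most
\[
\epsilon^2\min\Big\{\frac{T\sqrt n}N,\ \Big(\frac{T\sqrt{\hT}}N\Big)^{2/3},\ \Big(\frac{T^2}N\Big)^{1/2}\Big\}\le\frac{\epsilon^2}{\sqrt C}.
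\]
Take $C$ large enough.
\end{proof}

\section{Missing Proofs for the Lower Bound}

Throughout this appendix $x^0=0$.

\subsection{Hiding one direction}

Fix a real number $m\in[1,n]$. Put $\rho=m^{-1/2}$, $\gamma=\rho^2-1/n\ge0$ and $k=\lceil m/1024\rceil$. Draw $\xi_0,\dots,\xi_n$ independently from $N(0,\frac2DI_D)$. A \emph{table} has rows $a_i$ and direction $\theta$ given by
\[
a_i=\xi_i+\sqrt\gamma\,\xi_0\quad(i\in[n]),\qquad \theta=\frac1{n\rho}\sum_{i=1}^na_i.
\]
The coordinates of $\theta$ have variance $2/D$, and those of $a_i-\rho\theta$ have variance at most $2/D$. Call the table \emph{regular} if $1\le\|\theta\|\le2$ and $\|a_i-\rho\theta\|\le2$ for all $i$. The probability of this event tends to one as $D\to\infty$.

\begin{lemma}\label{lem:hide}
Fix $P\subset[n]$ with $|P|<k$. Let $u$, with $\|u\|\le1$, be a measurable function of $(a_i)_{i\in P}$ and of randomness independent of the table. Then $\Pr(\ip\theta u\ge1/8)\le2e^{-D/1024}$.
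\end{lemma}
\begin{proof}
Let $p=|P|<m/1024$ and $\mu=\frac\rho{1+p\gamma}\sum_{i\in P}a_i$. For $i\in P$, both $\theta$ and $\mu$ have cross-covariance $\frac{2\rho}DI$ with $a_i$. So the Gaussian vector $\theta-\mu$ is independent of these rows and of $u$. Its covariance is at most $\frac2DI$, and hence
\[
\Pr\big(\ip{\theta-\mu}u\ge1/16\big)\le e^{-D/1024}.
\]
The coordinates of $\mu$ are independent, with variance $\frac2D\cdot\frac{p\rho^2}{1+p\gamma}\le\frac1{512D}$. Thus $\|\mu\|\ge1/16$ requires a chi-squared variable with $D$ degrees of freedom to be at least $2D$. This has probability at most $e^{-D/8}$.
\end{proof}

\subsection{The hard components}

Take $J\ge1$ independent tables, with rows $a_{ij}$ and directions $\theta_j$, and a fixed unit vector $\theta_0$. Fix a nondecreasing $C^\infty$ function $g$ that equals $0$ on $(-\infty,1/8]$ and $1$ on $[1/4,\infty)$. Let $\psi(u)=u/\sqrt{1+\ns u}$. For $y=(y_0,\dots,y_J)\in(\R^D)^{J+1}$, set $g_{-1}=1$ and
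\begin{align*}
z_j&=\ip{\theta_j}{\psi(y_j)},& g_j&=g(z_j)&&(0\le j\le J),\\
q_{ij}&=\ip{a_{ij}-\rho\theta_j}{\psi(y_j)},& w_j&=g_{j-1}\prod_{l=j}^J(1-g_l)&&(1\le j\le J).
\end{align*}
Define
\[
F(y)=\sum_{j=0}^J\Big(\frac12\ns{y_j}-g_{j-1}(z_j+2)\Big),\qquad h_i(y)=\rho F(y)-\sum_{j=1}^Jw_jq_{ij}.
\]
Then $\frac1n\sum_ih_i=\rho F$.

\begin{lemma}\label{lem:hard}
There is a universal $L_0\ge1$ such that the following hold whenever all tables are regular.
\begin{enumerate}
\item[(a)] $F(0)-\inf F\le4(J+1)$ and $|h_i-\rho F|\le2$. All the $h_i$ coincide near $0$.
\item[(b)] Each $h_i$ is $L_0$-smooth.
\item[(c)] If $z_J<1/4$, then $\|\nabla F(y)\|\ge1/7$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $0\le l\le J$ and $l<l'\le J$, put $\pi_l=\prod_{t>l}(1-g_t)$ and $\pi_{ll'}=\prod_{t>l,\,t\ne l'}(1-g_t)$. Then $w_{l+1}=g_l\pi_l$ for $l<J$. Consider independent trials with success probabilities $g_0,\dots,g_J$. The last success occurs at $l$ with probability $g_l\pi_l$. The last two occur at $l<l'$ with probability $g_lg_{l'}\pi_{ll'}$. Therefore
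\begin{equation}\label{eq:trials}
\sum_lg_l\pi_l\le1,\qquad \sum_{l<l'}g_lg_{l'}\pi_{ll'}\le1.
\end{equation}

(a) We have $|z_j|\le2$ and $|q_{ij}|\le2$. Thus $F\ge-4(J+1)$, while $F(0)\le0$. The second claim follows from \eqref{eq:trials}. All the $w_j$ vanish near $0$.

(b) With $r=\sqrt{1+\ns u}$, the function $u\mapsto\ip a{\psi(u)}$ has gradient and Hessian
\[
\frac{a-\ip a\psi\psi}r\qquad\text{and}\qquad-\frac{a\psi^\top+\psi a^\top+\ip a\psi(I-3\psi\psi^\top)}{r^2}.
\]
So $z_j$, $g_j$ and $q_{ij}$, which depend only on the block $y_j$, have universally bounded values, gradients and Hessians. It follows that $\nabla^2F$ is block tridiagonal with bounded blocks, and hence has bounded norm. Moreover, $g\ge0$ implies $(g')^2\le2\|g''\|_\infty g$, so $\ns{\nabla g_j}\lesssim g_j$.

Drop the index $i$ and set $q_{J+1}=0$. As $\rho\le1$, it remains to treat $\Xi=\sum_{l=0}^Jg_l\pi_lq_{l+1}$. Regarded as a polynomial, $\Xi$ is affine in each $g_l$ and linear in $q$. Its derivative in $g_l$ is $\pi_l\beta_l$, where
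\[
\beta_l=q_{l+1}-\sum_{t<l}q_{t+1}\,g_t\prod_{t<t'<l}(1-g_{t'}).
\]
Here $|\beta_l|\le4$, and $\beta_l$ does not involve $g_l,\dots,g_J$. The chain rule gives
\[
\nabla^2\Xi=\sum_l\big(\pi_l\beta_l\nabla^2g_l+g_l\pi_l\nabla^2q_{l+1}\big)+M+M^\top,
\]
where
\[
M=\sum_l\pi_l\nabla g_l\nabla q_{l+1}^\top-\sum_{l<l'}\pi_{ll'}\beta_l\nabla g_l\nabla g_{l'}^\top-\sum_{l<l'}g_l\pi_{ll'}\nabla g_{l'}\nabla q_{l+1}^\top.
\]
The first sum in $\nabla^2\Xi$ is block diagonal with bounded blocks. Within each of the three sums in $M$, distinct terms occupy distinct blocks. The squared Frobenius norms of these three sums are therefore at most a constant times
\[
\sum_lg_l\pi_l^2,\qquad \sum_{l<l'}g_lg_{l'}\pi_{ll'}^2,\qquad \sum_{l<l'}g_l^2g_{l'}\pi_{ll'}^2,
\]
respectively. Each of these is at most one by \eqref{eq:trials}.

(c) Let $j$ be the first index with $z_j<1/4$, so that $g_{j-1}=1$. Write $\theta=\theta_j$, $z=z_j$, $\psi=\psi(y_j)$ and $r=\sqrt{1+\ns{y_j}}$. Then
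\[
\nabla_{y_j}F=r\psi-\frac\alpha r(\theta-z\psi),
\]
where $\alpha=1+g'(z)(z_{j+1}+2)\ge1$ if $j<J$, and $\alpha=1$ if $j=J$. Since $\ns\psi=1-r^{-2}$,
\[
\ip{\nabla_{y_j}F}{\psi-\theta}=r(1-z)-\frac1r+\frac\alpha r\Big(\ns\theta-z^2-\frac z{r^2}\Big).
\]
If $0\le z<1/4$, the last bracket is at least $11/16$, so the right side is at least $\frac{3r}4-\frac5{16r}\ge\frac7{16}$. If $z<0$, the bracket is at least $\ns\theta(1-\ns\psi)\ge r^{-2}$, so the right side is at least $r(1-r^{-2}+r^{-4})\ge\frac34$. As $\|\psi-\theta\|\le3$, we get $\|\nabla F\|\ge7/48>1/7$.
\end{proof}

\begin{lemma}\label{lem:progress}
Consider an algorithm that makes at most $Q<Jk$ queries to $(h_i)$. For sufficiently large $D$, there are regular tables on which its output has $z_J<1/8$ with probability at least $1/2$.
\end{lemma}
\begin{proof}
For $1\le j\le J$, let $h_i^{[j]}$ be obtained from $h_i$ by replacing $g_j,\dots,g_J$ with zero. The two functions agree on the open set
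\[
O_j=\{y:\ z_l<1/8\text{ for all }l\ge j\}.
\]
In $h_i^{[j]}$, the tables after table $j$ do not appear. Table $j$ appears only through
\[
-g_{j-1}(\rho z_j+q_{ij})=-g_{j-1}\ip{a_{ij}}{\psi(y_j)}.
\]
So $h_i^{[j]}$ is determined by tables $1,\dots,j-1$ and the single row $a_{ij}$.

Pad the run to exactly $Q$ queries, count the output as point number $Q+1$, and put $j(t)=\lceil t/k\rceil\le J$. For each fixed sequence $\iota\in[n]^Q$, define a simulated run with the same seed. In this run, query $t$ is answered using $h_{\iota_t}^{[j(t)]}$ at the requested point, whichever index was requested.

Point $t$ of the simulated run depends only on the seed, the tables before $j(t)$, and fewer than $k$ fixed rows of table $j(t)$. Apply Lemma~\ref{lem:hide} to each table $l\ge j(t)$, with $P=\emptyset$ when $l>j(t)$. The point lies outside $O_{j(t)}$ with probability at most $2Je^{-D/1024}$.

Take a union bound over the $n^Q(Q+1)$ pairs $(\iota,t)$. For large $D$, with probability at least $1/2$, all tables are regular and point $t$ of every simulated run lies in $O_{j(t)}$ for every $t$. On this event, let $\iota$ be the index sequence of the real run. By induction on $t$, the real run coincides with that simulated run. Its output therefore has $z_J<1/8$. Averaging over the tables gives the claim.
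\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
Let $C_1=1568L_0$ and $C_0=2C_1$. We treat the two terms of $\cN$ separately.

\emph{The second term.} Choose
\[
m=\min\Big\{n,\frac{\hT}{C_1},\frac{T^2}{4C_1^2}\Big\}\ge1,\qquad
J=\Big\lfloor\frac T{C_1\sqrt m}\Big\rfloor-1\ge\frac T{3C_1\sqrt m}.
\]
The last inequality holds because $T/(C_1\sqrt m)\ge2$. Set
\[
f_i(x)=\nu h_i(x/R),\qquad R=\frac{14L_0\epsilon\sqrt m}L,\qquad \nu=\frac{LR^2}{L_0}=\frac{C_1m\epsilon^2}{8L}.
\]
For regular tables, Lemma~\ref{lem:hard} shows that each $f_i$ is $L$-smooth, that $\sigma_0=0$, and that
\[
\Delta_0\le4\rho(J+1)\nu\le\frac\Delta2,\qquad \hD_0\le\Delta_0+2\nu\le\frac\Delta2+\frac{\hD}4\le\hD.
\]
So the problem belongs to the class. If $Q<Jk$, Lemmas~\ref{lem:progress} and~\ref{lem:hard}(c) give an instance on which
\[
\|\nabla f(\hx)\|\ge\frac{\nu\rho}{7R}=2\epsilon
\]
with probability at least $1/2$. Then $\E\ns{\nabla f(\hx)}\ge2\epsilon^2$, a contradiction. Hence
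\[
Q\ge Jk\ge\frac{T\sqrt m}{3072C_1}\gtrsim T\min\Big\{\sqrt n,\sqrt{\hT},T\Big\}.
\]

\emph{The first term.} If $\sigma^2<128\epsilon^2$, the first term of $\cN$ is smaller than the second. Otherwise take one table with $m=\min\{n,\sigma^2/(128\epsilon^2)\}$, and set
\[
f_i(x)=\frac L2\ns{x-Ra_i},\qquad R=\frac{4\epsilon\sqrt m}L.
\]
For a regular table, $\sigma_0^2\le4L^2R^2=64m\epsilon^2\le\sigma^2$ and $\Delta_0\le32\epsilon^2/L\le\Delta$. Also
\[
\hD_0=\Delta_0+\frac{\sigma_0^2}{2L}\le\frac{64m\epsilon^2}L\le\frac{\sigma^2}{2L}\le\hD.
\]
So this problem belongs to the class as well.

Suppose $Q<k$, and write the output as $\hx=tR\rho u$ with $t\ge0$ and $\|u\|=1$. Each reply depends on one row. Apply Lemma~\ref{lem:hide} with a union bound over index sequences, as in Lemma~\ref{lem:progress}. For large $D$, this gives a regular table on which $\ip\theta u<1/8$ with probability at least $1/2$. On that event,
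\[
\ns{\nabla f(\hx)}=16\epsilon^2\ns{tu-\theta}\ge16\epsilon^2(t^2-t/4+1)\ge4\epsilon^2,
\]
which again contradicts $\E\ns{\nabla f(\hx)}\le\epsilon^2$. Thus $Q\ge k\gtrsim\min\{n,\sigma^2/\epsilon^2\}$.

Together, the two bounds give $Q\gtrsim\cN$.
\end{proof}

\end{document}
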